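\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\Delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Monotone mean-field backward-forward SDEs by one contraction]{Solving monotone mean-field backward-forward stochastic differential equations by one explicit contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
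We give a short proof of the existence and uniqueness theorem of Chen, Djehiche and Hamad\`ene for fully coupled mean-field backward-forward SDEs on an arbitrary time horizon. The coefficients are Lipschitz and strongly monotone, and their dependence on the law is small relative to the monotonicity constants. We take as unknown the two drifts, the forward diffusion and the terminal value. The map from these data to the processes they generate is skew-adjoint, and it turns the system into the fixed point equation of a single explicit contraction. The proof uses neither the method of continuation nor any existence theorem for nonlinear SDEs, BSDEs or coupled systems. One more estimate gives the companion theorem, in which the diffusion does not depend on the law and strong monotonicity in $z$ is dropped.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is concerned with the mean-field backward-forward stochastic differential equation (MF-BFSDE)
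\begin{equation}\label{mf}
\left\{\begin{aligned}
X_t&=x_0+\int_0^t f(s,U_s,\bP_{(X_s,Y_s)})\,ds+\int_0^t\sigma(s,U_s,\bP_{(X_s,Y_s)})\,dW_s,\\
Y_t&=g(X_T,\bP_{X_T})-\int_t^T h(s,U_s,\bP_{(X_s,Y_s)})\,ds-\int_t^T Z_s\,dW_s,\qquad 0\le t\le T.
\end{aligned}\right.
\end{equation}
Here $U=(X,Y,Z)$, $W$ is an $m$-dimensional Brownian motion and $\bP_\xi$ is the law of $\xi$. The coefficients are random and Lipschitz, and $\sigma$ may be degenerate and may depend on $Z$. Such systems express the optimality conditions in mean-field control problems and games.

Chen, Djehiche and Hamad\`ene \cite[Theorem 2.2]{CDH} proved that \eqref{mf} has a unique solution, whatever the horizon $T$, under two hypotheses. The monotonicity condition of Hu and Peng \cite{HP} holds at each fixed law, and the Lipschitz constants in the law are below an explicit threshold. They also proved a variant with weaker monotonicity when $\sigma$ does not depend on the law \cite[Theorem 2.3]{CDH}. Their argument is an implicit iteration. Each step is itself a fully coupled nonlinear system, which is solved by appeal to \cite{H98,HP,PW}.

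The most direct route known to us treats the coefficients as monotone maps of square-integrable random variables and applies the method of continuation of \cite{HP,Y,PW}. Results of this kind, under various hypotheses, are given in \cite{BYZ,ARY,RSZ,BHTY}. One joins the system to a solvable one by a family of systems with arbitrary source terms and proves a stability estimate uniform along the family. One then advances in small steps, each of which is a contraction argument that calls on the solvability obtained at the step before.

Our purpose is to prove both theorems of \cite{CDH} with none of this apparatus. The unknown is the quadruple $w$ of values of $(f,\sigma,h,g)$. Integrating $w$ gives a quadruple $Kw=(Y,Z,X,-X_T)$, and \eqref{mf} reads $w=F(Kw)$, where $F$ evaluates the coefficients. It\^o's product rule says that the linear part $S$ of $K$ is skew-adjoint. Under the hypotheses of the first theorem, a two-line computation then shows that
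\begin{equation}\label{map}
w\longmapsto w-\tau\,(I-\lambda S)\big(w-F(Kw)\big)
\end{equation}
is a contraction for explicit $\lambda,\tau>0$. This gives existence and uniqueness together. The tools are martingale representation, It\^o's formula with the usual martingale inequalities, and Banach's fixed point theorem. We solve no auxiliary coupled system and no nonlinear SDE or BSDE, and we do not need Gronwall's lemma. The proof allows somewhat larger Lipschitz constants in the law than \cite{CDH} does. That gain comes from working with random variables, as in the papers just cited, and our contribution is the proof rather than the statement.

The ingredients have their own history. The duality between forward and backward It\^o processes goes back to Bismut \cite{B}. An equation $w=F(Kw)$ with $K$ affine and monotone and $-F$ monotone is of Hammerstein type, and such equations have a classical theory \cite{DM,He}, although we use no result from it. Passing from a strongly monotone Lipschitz map $G$ to the contraction $I-\tau G$ is Zarantonello's argument \cite{Z}. Testing an equation against a linear image of the unknown to gain coercivity is known for linear problems as $T$-coercivity \cite{BCZ}.

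For forward-backward systems, the closest work is that of Meynard \cite{M}. For a constant diffusion coefficient, he takes the forward drift as the unknown, obtains a monotone problem in a Hilbert space of adapted processes, and approximates its solution by extragradient methods. Well-posedness of the system is obtained there from a decoupling field. Keyworth \cite{K} uses a duality pairing and a monotone operator to reformulate systems whose forward equation has no martingale part. We have not found in earlier work the use of all four data as the unknown, with their skew-adjoint integration map as preconditioner. This is what lets one computation cover a diffusion that depends on $(X,Y,Z)$ and on the law.

Section 2 begins with the assumptions. The main theorem is proved in Section \ref{s1} and its variant in Section \ref{s2}, which ends with an example on the size of the thresholds. We do not revisit the application to linear-quadratic games made in \cite[Section 3]{CDH}.

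\section{Mean-field backward-forward stochastic differential equations}

Let $\bM_2(\R^n)$ be the set of probability measures on $\R^n$ with a finite second moment, and let $d$ be the $2$-Wasserstein distance on it. Since $d$ is an infimum over couplings, square-integrable random variables $\xi,\xi'$ satisfy
\begin{equation}\label{dist}
d(\bP_\xi,\bP_{\xi'})^2\le\E|\xi-\xi'|^2 .
\end{equation}

Fix $T>0$ and $x_0\in\R^m$, and let $(\cF_t)_{t\le T}$ be the completed natural filtration of $W$ on $(\Omega,\cF,\bP)$. For vectors and matrices alike, a dot denotes the Euclidean scalar product and $|\cdot|$ the Euclidean norm. Thus $z\cdot z'=\operatorname{trace}(z^\top z')$, and $|u|^2=|x|^2+|y|^2+|z|^2$ for $u=(x,y,z)\in\R^m\times\R^m\times\R^{m\times m}$. We use the following spaces:
\begin{itemize}
\item[(i)] $\cS^{2,m}$ consists of the continuous adapted $\R^m$-valued processes $\zeta$ with $\E\sup_{t\le T}|\zeta_t|^2<\infty$;
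\item[(ii)] $\cH^{2,m}$ and $\cH^{2,m\times m}$ are the Hilbert spaces of progressively measurable processes in $L^2(dt\otimes d\bP)$ with values in $\R^m$ and $\R^{m\times m}$.
\end{itemize}
The symbols $\la\cdot,\cdot\ra$ and $\|\cdot\|$ denote the scalar product and norm of $L^2(dt\otimes d\bP)$, of $L^2(\bP)$, or of a product of such spaces.

The standing assumptions are those of \cite{CDH}. As usual, inequalities on the coefficients hold for all values of the arguments outside a single $\bP$-null set.
\begin{enumerate}
\item For $x\in\R^m$ and $\mu\in\bM_2(\R^m)$, the random variable $g(x,\mu)$ is in $L^2(\cF_T;\R^m)$, and
\[
|g(x,\mu)-g(x',\mu')|\le C_g^x|x-x'|+C_g^\nu\,d(\mu,\mu').
\]
\item For $u=(x,y,z)$ and $\nu\in\bM_2(\R^m\times\R^m)$, the processes $f(\cdot,u,\nu)$ and $h(\cdot,u,\nu)$ are in $\cH^{2,m}$, and $\sigma(\cdot,u,\nu)$ is in $\cH^{2,m\times m}$. For $\varphi=f,h,\sigma$,
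\[
|\varphi(t,u,\nu)-\varphi(t,u',\nu')|\le C^u|u-u'|+C_\varphi^\nu\,d(\nu,\nu').
\]
\end{enumerate}
We put
\[
C^\nu:=\max\{C_f^\nu,C_h^\nu,C_\sigma^\nu\},\qquad
\ell:=\big((C_f^\nu)^2+(C_h^\nu)^2+(C_\sigma^\nu)^2\big)^{1/2}.
\]
By a solution we mean a triple $(X,Y,Z)\in\cS^{2,m}\times\cS^{2,m}\times\cH^{2,m\times m}$ that satisfies \eqref{mf}. With
\begin{align*}
\cA(t,u,u',\nu):={}&\big(f(t,u,\nu)-f(t,u',\nu)\big)\cdot(y-y')+\big(h(t,u,\nu)-h(t,u',\nu)\big)\cdot(x-x')\\
&+\big(\sigma(t,u,\nu)-\sigma(t,u',\nu)\big)\cdot(z-z'),
\end{align*}
the monotonicity condition asks for constants $k,k'>0$ such that
\begin{equation}\tag{H1}
\left\{\begin{aligned}
&\text{(i)}&&\cA(t,u,u',\nu)\le-k|u-u'|^2,\\
&\text{(ii)}&&\big(g(x,\mu)-g(x',\mu)\big)\cdot(x-x')\ge k'|x-x'|^2 .
\end{aligned}\right.
\end{equation}

\subsection{Existence and uniqueness under (H1)}\label{s1}

\begin{theorem}[Existence and uniqueness]\label{T1}
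Assume \textup{(1)}, \textup{(2)} and \textup{(H1)}. If
\begin{equation}\label{small}
C_g^\nu<k'\qquad\text{and}\qquad\ell<k,
\end{equation}
then \eqref{mf} has exactly one solution. Since $\ell\le\sqrt3\,C^\nu$, this applies in particular under the condition $C_g^\nu,C^\nu<\min\{(\sqrt3-1)k',\frac{\sqrt3}{3}k\}$ of \cite[Theorem 2.2]{CDH}.
\end{theorem}

\begin{proof}
We work in the Hilbert space
\[
H:=\cH^{2,m}\times\cH^{2,m\times m}\times\cH^{2,m}\times L^2(\cF_T;\R^m).
\]

\noindent(i) \underline{The integration map}. For $w=(a,b,c,\eta)\in H$, the equations
\begin{equation}\label{lin}
X_t=\int_0^ta_s\,ds+\int_0^tb_s\,dW_s,\qquad Y_t=\eta-\int_t^Tc_s\,ds-\int_t^TZ_s\,dW_s
\end{equation}
determine a unique triple $(X^w,Y^w,Z^w)\in\cS^{2,m}\times\cS^{2,m}\times\cH^{2,m\times m}$. Indeed, by martingale representation \cite[Section 3.4]{KS}, the square-integrable variable $\zeta=\eta-\int_0^Tc_s\,ds$ equals $\E\zeta+\int_0^TZ^w_s\,dW_s$ for a unique $Z^w\in\cH^{2,m\times m}$, and then $Y^w_t=\E[\eta-\int_t^Tc_s\,ds\mid\cF_t]$. Doob's inequality gives $X^w,Y^w\in\cS^{2,m}$. By the It\^o isometry and the Cauchy--Schwarz inequality, each of $\E|X^w_t|^2$, $\E|Y^w_t|^2$ and $\|Z^w\|^2$ is at most $(1+T)\|w\|^2$. Hence
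\[
Sw:=(Y^w,Z^w,X^w,-X^w_T)
\]
defines a bounded linear operator on $H$. It\^o's product rule gives
\[
\E[X^w_T\cdot\eta]=\E\int_0^T\big(Y^w_t\cdot a_t+Z^w_t\cdot b_t+X^w_t\cdot c_t\big)\,dt .
\]
The stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, since each integrand is the product of a process in $\cS^{2,m}$ and one in $\cH^{2,m\times m}$. In other words,
\begin{equation}\label{skew}
\la Sw,w\ra=0\qquad\text{for all }w\in H.
\end{equation}
To include the initial condition, set $Kw:=Sw+(0,0,x_0,-x_0)$.

\medskip
\noindent(ii) \underline{The coefficient map}. Write an arbitrary element of $H$ as $\theta=(Y,Z,X,-\xi)$. Put $U=(X,Y,Z)$ and $\nu_t=\bP_{(X_t,Y_t)}$, and define
\[
F(\theta):=\big(f(\cdot,U,\nu),\ \sigma(\cdot,U,\nu),\ h(\cdot,U,\nu),\ g(\xi,\bP_\xi)\big).
\]
The map $t\mapsto\nu_t\in\bM_2(\R^m\times\R^m)$ is defined for almost every $t$ and is measurable, by Fubini's theorem and \eqref{dist}. As the coefficients are continuous in $(u,\nu)$, the first three entries are progressively measurable.

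Take $\theta,\theta'\in H$, let $\D$ denote the difference between corresponding quantities, and put $r_t^2=\E|\D U_t|^2$. Then $d(\nu_t,\nu'_t)\le r_t$ by \eqref{dist}. Therefore $\E|\D\varphi_t|^2\le(C^u+C^\nu)^2r_t^2$ for $\varphi=f,h,\sigma$, and likewise $\|\D g\|\le(C_g^x+C_g^\nu)\|\D\xi\|$. Since $F(0)\in H$, it follows that $F$ maps $H$ into $H$ and that
\begin{equation}\label{lip}
\|\D F\|\le L\|\D\theta\|,\qquad L:=\max\{\sqrt3\,(C^u+C^\nu),\,C_g^x+C_g^\nu\}.
\end{equation}
Next, change the state first and the law afterwards. By (H1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{run}
\begin{aligned}
&\E\big[\D f_t\cdot\D Y_t+\D\sigma_t\cdot\D Z_t+\D h_t\cdot\D X_t\big]\\
&\qquad\le\E\,\cA(t,U_t,U'_t,\nu_t)+d(\nu_t,\nu'_t)\,\E\big[C_f^\nu|\D Y_t|+C_\sigma^\nu|\D Z_t|+C_h^\nu|\D X_t|\big]\\
&\qquad\le-(k-\ell)\,r_t^2 ,
\end{aligned}
\end{equation}
and in the same way $\E[\D g\cdot\D\xi]\ge(k'-C_g^\nu)\|\D\xi\|^2$. Integrating \eqref{run} in time and subtracting the last inequality, we get
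\begin{equation}\label{mon}
\la\D F,\D\theta\ra\le-\kappa\|\D\theta\|^2,\qquad\kappa:=\min\{k-\ell,\,k'-C_g^\nu\}>0.
\end{equation}

If $w=F(Kw)$, then $(x_0+X^w,Y^w,Z^w)$ solves \eqref{mf}. Conversely, let $(X,Y,Z)$ be a solution and put $w=F(Y,Z,X,-X_T)$. Uniqueness in \eqref{lin} gives $(X,Y,Z)=(x_0+X^w,Y^w,Z^w)$, and so $w=F(Kw)$. It remains to show that the equation $w=F(Kw)$ has exactly one solution in $H$.

\medskip
\noindent(iii) \underline{The contraction}. Set
\[
\lambda:=\frac{L^2}{2\kappa},\qquad B:=I+\lambda S,\qquad G(w):=B^*\big(w-F(Kw)\big).
\]
By \eqref{skew}, $\la B^*v,v\ra=\|v\|^2$ for all $v$. Thus $B^*$ is injective, and $w=F(Kw)$ if and only if $G(w)=0$.

For $w,w'\in H$ put $v=w-w'$, $\D F=F(Kw)-F(Kw')$ and $\D G=G(w)-G(w')$. Since $Kw-Kw'=Sv$, the relations \eqref{skew}, \eqref{mon} and \eqref{lip} give in turn
\begin{equation}\label{key}
\begin{aligned}
\la\D G,v\ra=\la v-\D F,\,v+\lambda Sv\ra&=\la v-\D F,v\ra-\lambda\la\D F,Sv\ra\\
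&\ge\tfrac12\|v\|^2-\tfrac12\|\D F\|^2+\lambda\kappa\|Sv\|^2\ \ge\ \tfrac12\|v\|^2 .
\end{aligned}
\end{equation}
The map $G$ is Lipschitz with constant $\Lambda:=\|B\|(1+L\|S\|)$. With $\tau:=1/(2\Lambda^2)$ we obtain
\[
\|v-\tau\D G\|^2\le(1-\tau+\tau^2\Lambda^2)\|v\|^2=(1-\tau/2)\|v\|^2 .
\]
So $I-\tau G$ is a contraction of $H$. Its unique fixed point is the unique zero of $G$.
\end{proof}

\subsection{Existence and uniqueness when $\sigma$ does not depend on the law}\label{s2}

In this case strong monotonicity in $z$ is not needed. Following \cite{CDH}, we ask for constants $k,k'>0$ such that
\begin{equation}\tag{H1$'$}
\left\{\begin{aligned}
&\text{(i)}&&\cA(t,u,u',\nu)\le-k\big(|x-x'|^2+|y-y'|^2\big),\\
&\text{(ii)}&&\big(g(x,\mu)-g(x',\mu)\big)\cdot(x-x')\ge k'|x-x'|^2 .
\end{aligned}\right.
\end{equation}

\begin{theorem}[Existence and uniqueness]\label{T2}
Assume \textup{(1)}, \textup{(2)} and \textup{(H1$'$)}. Suppose that $\sigma$ does not depend on $\nu$, and take $C_\sigma^\nu=0$. If \eqref{small} holds, then \eqref{mf} has exactly one solution. Since now $\ell\le\sqrt2\,C^\nu$, this applies in particular under the condition $C_g^\nu,C^\nu<\min\{2(\sqrt2-1)k',\frac{\sqrt2}{2}k\}$ of \cite[Theorem 2.3]{CDH}.
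\end{theorem}

\begin{proof}
Steps (i) and (ii) above are unchanged, except for the monotonicity estimate. Because $C_\sigma^\nu=0$ and $\nu_t$ is the law of $(X_t,Y_t)$ alone, \eqref{run} holds with $\E[|\D X_t|^2+|\D Y_t|^2]$ in place of $r_t^2$. So \eqref{mon} holds with the term $\|\D Z\|^2$ omitted from its right-hand side.

We make up for this term by giving more weight to the terminal value. Let $\Pi(a,b,c,\eta):=(0,0,0,\eta)$, and set
\[
\lambda:=\frac{L^2+3L^4}{2\kappa},\qquad B:=I+L^2\Pi+\lambda S,\qquad G(w):=B^*\big(w-F(Kw)\big).
\]
Again $B^*$ is injective, since $\la B^*v,v\ra\ge\|v\|^2$. With the notation of step (iii), write
\[
v=(a,b,c,\eta),\qquad Sv=(Y,Z,X,-X_T),\qquad N^2:=\|X\|^2+\|Y\|^2+\|X_T\|^2,
\]
and let $\D g$ be the last entry of $\D F$. Step (ii) gives
\[
\|\D F\|^2\le L^2\big(N^2+\|Z\|^2\big),\qquad\|\D g\|\le LN,\qquad\la\D F,Sv\ra\le-\kappa N^2 .
\]
It\^o's formula for $|Y|^2$ in \eqref{lin} gives
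\[
\|Z\|^2=\|\eta\|^2-\E|Y_0|^2-2\la Y,c\ra\le\|\eta\|^2+2N\|v\| .
\]
Together with \eqref{skew}, these estimates yield
\begin{align*}
\la\D G,v\ra&=\la v-\D F,v\ra+L^2\la\eta-\D g,\eta\ra-\lambda\la\D F,Sv\ra\\
&\ge\tfrac12\|v\|^2-\tfrac{L^2}{2}\big(N^2+\|Z\|^2\big)+\tfrac{L^2}{2}\big(\|\eta\|^2-L^2N^2\big)+\lambda\kappa N^2\\
&\ge\tfrac12\|v\|^2-L^2N\|v\|+L^4N^2\ \ge\ \tfrac14\|v\|^2 .
\end{align*}
This replaces \eqref{key}. With $\Lambda:=\|B\|(1+L\|S\|)$ and $\tau:=1/(4\Lambda^2)$ we get $\|v-\tau\D G\|^2\le(1-\tau/4)\|v\|^2$. Hence $I-\tau G$ is a contraction, and $G$ has exactly one zero.
\end{proof}

\begin{remark}
Polarizing \eqref{skew} gives $S^*=-S$. The contraction is therefore the map \eqref{map} in Theorem \ref{T1}, and the same map with $I+L^2\Pi-\lambda S$ in place of $I-\lambda S$ in Theorem \ref{T2}. Each iteration evaluates the coefficients once and integrates \eqref{lin} twice. From any starting point the iterates $w_n$ converge geometrically in $H$. By Doob's inequality, the triples $(x_0+X^{w_n},Y^{w_n},Z^{w_n})$ then converge geometrically to the solution in $\cS^{2,m}\times\cS^{2,m}\times\cH^{2,m\times m}$.
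\end{remark}

\begin{example}[Nonexistence beyond the thresholds \eqref{small}]
We show that for any value greater than $1$ of either $\ell/k$ or $C_g^\nu/k'$, existence can fail for some horizon even though the other ratio is zero. As in the closing example of \cite{CDH}, we pass to expectations. Let $m=1$, $x_0\neq0$, $p\ge1$ and $\alpha,\beta\ge0$, and take
\[
f=-py,\qquad\sigma=-z,\qquad h=-x+\alpha\int x'\,\nu(dx',dy'),\qquad g=x-\beta\int x'\,\mu(dx').
\]
Then (H1) holds with $k=k'=1$, while $\ell=\alpha$ and $C_g^\nu=\beta$. If \eqref{mf} has a solution, then $e(t)=\E X_t$ satisfies $e(0)=x_0$ and
\begin{equation}\label{ode}
e''=p(1-\alpha)\,e,\qquad e'(T)=p(\beta-1)\,e(T).
\end{equation}
Suppose that a function $\psi$ also satisfies \eqref{ode}, with $\psi(0)=0$ and $\psi'(0)\ne0$. The Wronskian $e\psi'-e'\psi$ is constant, vanishes at $T$, and equals $x_0\psi'(0)\neq0$ at $0$, which is impossible. Such a $\psi$ exists in each of the following cases.
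\begin{itemize}
\item[(a)] If $\alpha=1+\rho^2$ with $\rho>0$ and $\beta=0$, take $p=1$, $\psi(t)=\sin\rho t$, and $T>0$ with $\tan\rho T=-\rho$.
\item[(b)] If $\alpha=0$ and $\beta>1$, choose $\rho\ge1$ with $\rho(\beta-1)>1$. Take $p=\rho^2$, $\psi(t)=\sinh\rho t$, and $T>0$ with $\coth\rho T=\rho(\beta-1)$.
\end{itemize}
In both cases \eqref{mf} has no solution.
\end{example}

\end{document}
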